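# A Short Regression Proof for the Collider Bias Test with Invalid Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

The collider bias test of Kang, Lee, Cai and Small (2020) tests for a causal effect when as few as one of the candidate instruments is valid. It rests on their main limit theorem: under the null hypothesis, the test statistic converges to a minimum of dependent chi-square variables. The original proof combines induction on the number of instruments with a second-order expansion of log-determinants. This paper gives a short, self-contained proof from least squares, the law of large numbers and the central limit theorem. The key observation is that, when a valid instrument is regressed on the other instruments and the outcome, the outcome can be replaced by its error term without changing the fit. The proof does not need Normality, so it also covers binary instruments and outcomes. Under Normality, the same observation gives the exact size of the test in finite samples.

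Keywords: Collider bias; Instrumental variable; Invalid instrument; Likelihood ratio test; Multiple correlation coefficient.

## 1 Introduction

An instrumental variable lets an investigator learn about the effect of an exposure on an outcome despite unmeasured confounding. To do so, it must (A1) be associated with the exposure, (A2) have no effect on the outcome except through the exposure, and (A3) share no unmeasured cause with the outcome. An instrument that fails (A2) or (A3) is called invalid. In Mendelian randomization, where the instruments are genetic variants, some candidates are often invalid and one does not know which.

Kang et al. (2020) gave two tools for this setting. The first is a union of confidence intervals, whose coverage is immediate because one member of the union uses only valid instruments. The second is the collider bias test. Its limiting null distribution, their Theorem 4.2, is the one result in their main text with a long proof, and it is the subject of this paper. That proof starts from the case of two instruments and adds one instrument at a time. Each step splits off a log-ratio of Schur complements, expands it to second order, and uses the asymptotic covariance (Isserlis) matrix of the Normal sample covariances.

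The closest earlier work concerns the case of two instruments. Drton (2006, Proposition 4.3) found the limit for three independent Normal variables by the second-order delta method. Drton (2009, Example 2.7) derived it again from the theorem of Chernoff (1954), which expresses a likelihood ratio limit as a squared distance to a tangent cone. The second derivation is brief, but it relies on general likelihood asymptotics. Both use a diagonal covariance matrix to identify the joint law of the chi-square terms, and invalid instruments make that matrix non-diagonal.

This paper removes the effects of the invalid instruments by an exact identity, before any limit is taken. A single application of the multivariate central limit theorem then treats all valid instruments together. No induction, Hessian, Isserlis matrix or likelihood theory is needed.

The other ingredients are known. The link between determinant ratios and multiple correlation is classical (Anderson, 2003, Section 4.4). So is the joint Normal limit of sample covariances of independent variables; see Chang and Qi (2017, equation (4.5)) for an instance. Dedecker et al. (2024) study a multiple correlation coefficient through population residuals under weak moment conditions. The idea that invalid instruments drop out of the minimum is already in Kang et al. (2020).

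## 2 Setup

### 2.1 Notation

We observe $n$ independent copies of $(\mathbf Z,D,Y)$, where $\mathbf Z=(Z_1,\ldots,Z_L)^T$ holds the candidate instruments, $D$ is the exposure and $Y$ is the outcome. Limits are taken as $n\to\infty$ with $L$ fixed. We write $c(A)$ for the size of a set $A$, $\mathbf Z_{-j}$ for $\mathbf Z$ without its $j$th entry, and $\mathbf M_{-j,-j}$ for a matrix $\mathbf M$ without its $j$th row and column.

Let $\boldsymbol\Sigma=(\sigma_{jk})$ and $\mathbf S=(s_{jk})$ be the population and sample covariance matrices of $(Z_1,\ldots,Z_L,Y)$. Let $\mathbf z_1,\ldots,\mathbf z_L,\mathbf y\in\mathbb R^n$ be the centered data columns, so that $n\mathbf S$ is their Gram matrix. Using the divisor $n-1$ does not change the statistic below. If the means are known to be zero, the proofs also hold with centering omitted throughout.

### 2.2 Model and Test Statistic

Kang et al. (2020) work in the Normal model

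$$
D=\mathbf Z^T\boldsymbol\gamma^*+\xi,\qquad
Y=\mathbf Z^T\boldsymbol\pi^*+D\beta^*+\epsilon,\qquad
\mathbf Z\sim N\{\mathbf 0,\operatorname{diag}(\upsilon_1^2,\ldots,\upsilon_L^2)\},
\tag{1}
$$

where $(\epsilon,\xi)$ is centered bivariate Normal and independent of $\mathbf Z$. The variances $\upsilon_j^2$ and $\operatorname{var}(\epsilon+\beta^*\xi)$ are positive, as they must be for the statistic to be defined. The set of valid instruments is $V^*=\{j:\pi_j^*=0\}$, and its size $v^*$ is at least one. The collider bias statistic for $H_0:\beta^*=0$ is

$$
\lambda_n=\min_{1\le j\le L}\lambda_{n,j},\qquad
\lambda_{n,j}=n\log\frac{s_{jj}\det\mathbf S_{-j,-j}}{\det\mathbf S}.
\tag{2}
$$

Let

$$
V=\{j\le L:\sigma_{j,L+1}=0\}
$$

be the set of instruments uncorrelated with the outcome. In model (1), $\sigma_{j,L+1}=\upsilon_j^2(\pi_j^*+\beta^*\gamma_j^*)$, so $V=V^*$ under $H_0$. The proof of the limit theorem uses only two properties of the model.

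* **(C1)** The matrix $\boldsymbol\Sigma$ is finite and positive definite, and the instruments are pairwise uncorrelated.
* **(C2)** For each $j\in V$, the instrument $Z_j$ is independent of $(\mathbf Z_{-j},Y)$.

Model (1) satisfies (C1) by construction. It satisfies (C2) because uncorrelated blocks of a Normal vector are independent.

Under (C1), $\mathbf S$ is positive definite with probability tending to one. We work on that event, since the value assigned to $\lambda_n$ elsewhere does not affect its limit.

## 3 The Null Distribution of the Collider Bias Test

### 3.1 Motivation With Three Instruments

Take three independent instruments with unit variances and let $Y=Z_3+\epsilon$, so that $Z_1$ and $Z_2$ are valid and $Z_3$ is not. The entries of $\mathbf S$ are awkward coordinates here. For example, $\sqrt n\,s_{13}$ and $\sqrt n\,s_{14}$ have limiting covariance $E(Z_1^2Z_3Y)=1$.

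However, $\lambda_{n,1}$ depends only on the $R^2$ from regressing $Z_1$ on $(Z_2,Z_3,Y)$. In every sample, these regressors span the same space as $(Z_2,Z_3,\epsilon)$. The same substitution works for $\lambda_{n,2}$. Both statistics are therefore functions of the sample correlations of the *independent* variables $Z_1,Z_2,Z_3,\epsilon$.

With nearly orthogonal regressors, $R^2$ is nearly a sum of squared correlations. So each statistic should behave like a sum of three $\chi_1^2$ variables, and the two sums should share the term that comes from the pair $(Z_1,Z_2)$.

### 3.2 The Limit Theorem

Theorem 3.1 confirms this picture for any number of instruments.

**Theorem 3.1.** *Suppose (C1) and (C2) hold and $V$ is not empty. Let $\mathbf W=(W_{jk})$ be a symmetric $L\times L$ matrix whose entries on and above the diagonal are independent $\chi^2_1$ variables. Then*

$$
\lambda_n\ \xrightarrow{d}\ \min_{j\in V}\sum_{k=1}^L W_{jk}=:\underline\chi^2_{L,c(V)},
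\tag{3}
$$

*and the law of the limit depends on $V$ only through $c(V)$. In particular, under model (1) with $\beta^*=0$, the limit is $\min_{j\in V^*}\sum_{k=1}^L W_{jk}=\underline\chi^2_{L,v^*}$.*

The proof is given in the Appendix. The last sentence is Theorem 4.2 of Kang et al. (2020).

Their statement also describes the null hypothesis as $\prod_j\sigma_{j,L+1}=0$. This says that $V$ is not empty, so Theorem 3.1 covers that formulation too. The product can vanish when $\beta^*\ne0$, and then the correct index set is $V$ rather than $V^*$. For example, $\boldsymbol\gamma^*=(1,1,1)^T$, $\boldsymbol\pi^*=(0,-1,-1)^T$ and $\beta^*=1$ give $V^*=\{1\}$ but $V=\{2,3\}$.

Theorem 3.1 also gives the null limit in the two non-Normal designs that Kang et al. (2020) examined by simulation. With independent Bernoulli instruments in (1) and $\beta^*=0$, conditions (C1) and (C2) hold and $V=V^*$. In their logistic outcome model with no treatment effect, each valid $Z_j$ is independent of $(\mathbf Z_{-j},Y)$. Each invalid $Z_j$ is correlated with $Y$, because $E(Y\mid Z_j)$ is strictly monotone. So the theorem again applies with $V=V^*$.

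### 3.3 Exact Size Under Normality

The limit in (3) jumps when a coefficient $\pi_j^*$ moves away from zero. A pointwise limit therefore does not by itself control the size of the test over all $\boldsymbol\pi^*$. The substitution in Section 3.1 does, because it is exact.

For $1\le v\le L$, let $\Lambda_{n,v}$ denote $\min_{j\le v}\lambda_{n,j}$ computed from an $n\times(L+1)$ array of independent standard Normal variables.

**Theorem 3.2.** *Let $n\ge L+2$ and $1\le v\le L$. For every real $x$,*

$$
\sup\ \operatorname{pr}(\lambda_n>x)=\operatorname{pr}(\Lambda_{n,v}>x),
$$

*where the supremum is over all parameters of model (1) with $\beta^*=0$ and $v^*\ge v$. The right-hand side converges to $\operatorname{pr}(\underline\chi^2_{L,v}>x)$.*

Suppose at least $v$ instruments are assumed valid. The $1-\alpha$ quantile of $\Lambda_{n,v}$ involves no unknown parameters and gives a test of size exactly $\alpha$. The $1-\alpha$ quantile of $\underline\chi^2_{L,v}$ gives a test whose worst-case Type I error tends to $\alpha$. Theorem 3.2 is a by-product and is not used to prove Theorem 3.1.

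## 4 Discussion

The limit law of the collider bias statistic follows from viewing each of its terms as a regression. The terms of invalid instruments diverge, and the terms of valid instruments do not depend on $\boldsymbol\pi^*$ at all. This view also explains the matrix $\mathbf W$. For a valid instrument $j$, the entry $W_{jk}$ with $k\ne j$ is the limit of $n$ times the squared sample correlation of $Z_j$ and $Z_k$, which is why $\mathbf W$ is symmetric. The entry $W_{jj}$ is the corresponding limit for $Z_j$ and $\epsilon$.

Normality can be dropped from the limit theorem, but independence cannot be weakened to $E(\epsilon\mid\mathbf Z)=0$. Let $L=1$, $Z_1\sim N(0,1)$ and $Y=\epsilon=\eta Z_1$, where $\eta$ is an independent symmetric random sign. Then $\epsilon$ is Normal with conditional mean zero. Yet $\operatorname{var}(Z_1\epsilon)=3$, so $\lambda_n$ converges in distribution to $3\chi_1^2$.

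## A Appendix

**Proof of Theorem 3.1.** Let $H_j\subset\mathbb R^n$ be the span of $\mathbf y$ and the $\mathbf z_k$ with $k\ne j$, and let $\mathbf P_j$ be the orthogonal projection onto $H_j$. Put $R_j^2=\|\mathbf P_j\mathbf z_j\|^2/\|\mathbf z_j\|^2$. By the Schur complement formula,

$$
\frac{\det\mathbf S}{\det\mathbf S_{-j,-j}}
=\frac{\|\mathbf z_j\|^2-\|\mathbf P_j\mathbf z_j\|^2}{n}
=s_{jj}(1-R_j^2),
\qquad\text{so}\qquad
\lambda_{n,j}=-n\log(1-R_j^2).
\tag{4}
$$

*Step 1: instruments outside $V$.* Since $\mathbf y\in H_j$, the quantity $R_j^2$ is at least the squared sample correlation of $Z_j$ and $Y$. For $j\notin V$, the latter has a positive limit by the law of large numbers. Hence $nR_j^2\to\infty$ in probability.

*Step 2: instruments in $V$.* Define

$$
e=Y-\sum_{k\le L,\ k\notin V}\frac{\sigma_{k,L+1}}{\sigma_{kk}}\,Z_k,
$$

which is just $\epsilon$ in model (1) under $H_0$. By (C1), the variables $Z_1,\ldots,Z_L,e$ are uncorrelated and have positive variances. Standardize them to have mean zero and variance one, and call the results $X_1,\ldots,X_{L+1}$. Their sample covariance matrix $\mathbf T=(t_{jk})$ tends to the identity in probability.

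For $j\in V$, the difference $Y-e$ does not involve $Z_j$. Replacing $Y$ by $e$ therefore leaves $H_j$ unchanged, and $R_j^2$ is the $R^2$ from regressing $X_j$ on the other $X_k$. The least squares formula gives

$$
nR_j^2=\mathbf g_j^T\,(t_{jj}\mathbf T_{-j,-j})^{-1}\,\mathbf g_j,
\qquad
\mathbf g_j=(\sqrt n\,t_{jk})_{k\le L+1,\ k\ne j}.
\tag{5}
$$

Also, $e$ is a function of $(\mathbf Z_{-j},Y)$, so (C2) makes $X_j$ independent of $(X_k)_{k\ne j}$.

*Step 3: the joint limit.* Consider the products $X_jX_k$, indexed by the unordered pairs of distinct indices that meet $V$. Fix such a pair with $j\in V$. By independence, $X_jX_k$ has mean zero and variance one. Any other such pair $\{l,m\}$ either omits $j$ or has the form $\{j,m\}$ with $m\ne k$. In these two cases, the covariance of the products is respectively

$$
E(X_j)\,E(X_kX_lX_m)=0
\qquad\text{and}\qquad
E(X_j^2)\,E(X_kX_m)=0 .
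$$

So the vector of products has identity covariance matrix. Writing $X_{ij}$ for the value of $X_j$ in observation $i$, we have

$$
\sqrt n\,t_{jk}=n^{-1/2}\sum_{i=1}^nX_{ij}X_{ik}-\sqrt n\,\bar X_j\bar X_k ,
$$

and the last term is $O_p(n^{-1/2})$. Let $G_{jk}=G_{kj}$, $1\le j<k\le L+1$, be independent standard Normal variables. By the central limit theorem, $\sqrt n\,t_{jk}\xrightarrow{d}G_{jk}$ jointly over the pairs that meet $V$. Then (5) and Slutsky's lemma give

$$
(nR_j^2)_{j\in V}\ \xrightarrow{d}\
\Big(\sum_{k\le L+1,\ k\ne j}G_{jk}^2\Big)_{j\in V}
=\Big(\sum_{k=1}^LW_{jk}\Big)_{j\in V},
\tag{6}
$$

where $W_{jk}=G_{jk}^2$ for $j\ne k$ and $W_{jj}=G_{j,L+1}^2$. This $\mathbf W$ has the law stated in the theorem.

By (6) and Step 1, $M_n=\min_{j\le L}nR_j^2$ is attained in $V$ with probability tending to one, and it converges in distribution to the right-hand side of (3). In particular $M_n=O_p(1)$, so (4) gives

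$$
\lambda_n=-n\log(1-M_n/n)=M_n+o_p(1).
$$

This proves (3). Applying the same permutation to the rows and columns of $\mathbf W$ preserves its law, so the law of the limit depends on $V$ only through $c(V)$. ∎

**Proof of Theorem 3.2.** Under model (1) with $n\ge L+2$, the matrix $\mathbf S$ is almost surely positive definite. Relabel the instruments so that the first $v$ are valid. When $\beta^*=0$, the variables $X_1,\ldots,X_{L+1}$ of Step 2 are independent standard Normal. By (4) and (5), $\min_{j\le v}\lambda_{n,j}$ equals $\Lambda_{n,v}$ computed from the array $(X_{ij})$. Hence $\lambda_n\le\Lambda_{n,v}$, which gives the upper bound.

For the lower bound, hold the instruments and errors fixed. Set $\pi_j^*=0$ for $j\le v$ and $\pi_j^*=a>0$ for $j>v$. Let $\mathbf e$ be the centered column of errors $\epsilon$. For $j>v$,

$$
\mathbf z_j+\frac{\mathbf e}{a}=\frac{\mathbf y}{a}-\sum_{k>v,\ k\ne j}\mathbf z_k\ \in H_j,
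\qquad\text{so}\qquad
1-R_j^2\le\frac{\|\mathbf e\|^2}{a^2\|\mathbf z_j\|^2}.
$$

Thus $\lambda_{n,j}\to\infty$ as $a\to\infty$ for each $j>v$, while $\Lambda_{n,v}$ does not depend on $a$. Almost surely, $\lambda_n=\Lambda_{n,v}$ for all large $a$. Dominated convergence gives $\operatorname{pr}(\lambda_n>x)\to\operatorname{pr}(\Lambda_{n,v}>x)$ as $a\to\infty$, which proves the equality.

Finally, (4) and (6), restricted to $j\le v$, give $\Lambda_{n,v}\xrightarrow{d}\underline\chi^2_{L,v}$. This limit is a minimum of finitely many $\chi_L^2$ variables and so has no atoms. The tail probabilities therefore converge at every $x$. ∎
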